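\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{maintheorem}{Main Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{Short Proofs for the Facility Location Game with Envy Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit strategyproof location of one facility on a line when the objective is the envy ratio, the largest utility divided by the smallest. Ding, Liu, Chen, Fang and Nong proved deterministic and randomized bounds for a fixed interval and for an interval determined by the reports. We give short, self-contained proofs of all their theorems. One linear inequality yields both randomized lower bounds, with better constants. One comparison between an agent's cost and her distance to the farthest report yields the incentive properties of both randomized mechanisms.

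Two separate arguments go further. On the fixed interval we raise the randomized lower bound to $5/3$. On the relative interval we determine the best randomized ratio, both under strategyproofness and under group strategyproofness.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In \textit{approximate mechanism design without money} \citep{PT}, a planner places a facility using locations reported by agents who want it nearby. No payments are available, so the planner gives up exact optimality to make truthful reporting safe. \citet{Ding} studied this problem for a fairness objective, the \textit{envy ratio}. In their first setting, the agents and the facility lie in a fixed interval. In their second, the facility lies in the interval spanned by the reports, extended at each end by $\beta>0$ times its length. Their eight theorems and their description of the optimum can be collected as follows.

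\begin{maintheorem}[\citealp{Ding}]
Let there be $n\ge2$ agents.
\begin{enumerate}
\item[(a)] In both settings, the midpoint of the two extreme locations is optimal.
\item[(b)] The best approximation ratio of a deterministic strategyproof mechanism is $2$ on the fixed interval and $1+1/\beta$ on the relative interval. Group strategyproof mechanisms attain both values.
\item[(c)] Every randomized strategyproof mechanism has ratio at least $1.0314$ on the fixed interval and, if $\beta>1/2$, at least $1+\frac{2\beta-1}{8\beta^2(1+\beta)}$ on the relative interval.
\item[(d)] On the relative interval, some randomized group strategyproof mechanism has ratio $1+\frac1{2\beta}$. If $\beta\ge1$, some randomized strategyproof mechanism has ratio $1+\frac2{(1+\beta)^2}$.
\end{enumerate}
\end{maintheorem}

Our aim is a simpler proof of this theorem, with no result taken on citation.

\subsection{Our Results}

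In Section~\ref{fixed}, we treat the fixed interval and prove two lemmas that serve both settings. Part (a) follows by comparing any location directly with the midpoint, in place of a three-case monotonicity analysis. For part (c), the original proof carries out three computations, each of which splits the outcomes into three regions at a tuned threshold. We bound the envy ratio below by a linear function of the distance to the midpoint and take one expectation. On the fixed interval this gives $5/4$.

In Section~\ref{relative}, we treat the relative interval. There the same inequality gives $1+1/(1+2\beta)^2$ for every $\beta>0$, which exceeds the bound in (c). For part (d), the original proof examines four kinds of deviation for one mechanism and cites \citet{Cai} for the strategyproofness of the other. We observe that under either mechanism, an agent's cost is at least a fixed multiple of her distance to the farthest report, with equality when she is truthful. Both incentive claims follow in a few lines.

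The known proofs of (b) are already short, and we only remove a case distinction from them.

The two Discussion subsections are not needed for the Main Theorem. Section~\ref{disc1} improves $5/4$ to $5/3$. Section~\ref{disc2} proves lower bounds matching (d), which closes the gap that \citet{Ding} left open on the relative interval.

\subsection{Related Work}

\citet{PT} introduced the left-right-middle (LRM) mechanism for the maximum cost and proved it group strategyproof. The misreports behind our proofs of (b) and (c) are theirs, and \citet{Ding} use them too. Bounding an objective by a linear or convex function of the distance to the optimum is also familiar for the maximum cost; see \citet{Gomes} for a recent example. The last step of our group strategyproofness proof, adding the costs of the two extreme agents, is one of the four cases in \citet{Ding}.

\citet{Cai} studied additive envy on fixed and relative intervals. They introduced the $\alpha$-LRM mechanisms and showed that this class is essentially optimal for their objective on a relative interval. We propose no new mechanism. Section~\ref{disc2} has two further precedents. \citet{FW} derive a lower bound from a long sequence of two-location profiles. \citet{FSY} prove LRM optimal for $L_p$ objectives with two agents under shift and scale invariance, using a first-order incentive condition. Our argument averages a discrete condition of that kind and assumes no invariance.

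For the envy ratio on the fixed interval, \citet{Aziz} gave a randomized strategyproof mechanism with ratio $1+2/\sqrt5\approx1.8944$. They also raised the lower bound to $1.12579$, again by estimating the probabilities of intervals. This is the best earlier bound we know of.

\section{Preliminaries}\label{pre}

There are $n\ge2$ agents with location profile $\x=(x_1,\dots,x_n)$. Write $lm(\x)=\min_i x_i$, $rm(\x)=\max_i x_i$ and $L(\x)=rm(\x)-lm(\x)$. A facility at $y$ gives agent $i$ the utility $u(y,x_i)=C-|y-x_i|$, where $C$ depends on the setting.
\begin{itemize}
\item \textit{Fixed interval:} $y$ and all $x_i$ lie in $[0,L]$, and $C=L$.
\item \textit{Relative interval:} $\x\in\mathbb{R}^n$, $y\in[lm(\x)-\beta L(\x),\,rm(\x)+\beta L(\x)]$, and $C=(1+\beta)L(\x)$.
\end{itemize}
Utilities are nonnegative in both settings.

\textbf{Mechanisms.} A mechanism $f$ assigns to each reported profile a feasible location or, if randomized, a distribution over feasible locations. An agent at $z$ has $cost(f(\x),z)=\E_{Y\sim f(\x)}|Y-z|$.

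\textbf{Strategyproofness and Group Strategyproofness.} An agent \textit{gains} if her cost strictly decreases. We call $f$ \textit{strategyproof} if no agent can gain by misreporting alone, and \textit{group strategyproof} if no nonempty coalition can misreport so that all its members gain.

\begin{remark}[\citealp{Lu}]\label{partial}
Under a strategyproof mechanism, agents who share a location $z$ cannot gain by misreporting together. Indeed, change their reports one at a time. Each step is a misreport by a single agent at $z$, so no step lowers the expected distance to $z$.
\end{remark}

\textbf{Envy Ratio.} Let $ER(y,\x)=\max_i u(y,x_i)/\min_i u(y,x_i)$. We take this to be $1$ if $L(\x)=0$, and $+\infty$ if $L(\x)>0$ and some utility is zero. Put $ER(f,\x)=\E_{Y\sim f(\x)}ER(Y,\x)$ and $ER(OPT,\x)=\min_y ER(y,\x)\ge1$.

\textbf{Approximation Ratio.} The ratio of $f$ is $\sup_{\x}ER(f,\x)/ER(OPT,\x)$.

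\textbf{Notations.} When $\x$ is understood, $m=(lm(\x)+rm(\x))/2$ is its midpoint and $r=L(\x)/2$ is its radius. The farthest agent from any point $z$ is at distance
\begin{equation}\label{far}
\max_i|z-x_i|=r+|z-m|.
\end{equation}
For $a\ne b$, the \textit{2-location instance} $\langle a,b\rangle$ has agent 1 at $a$ and all others at $b$. Its midpoint has envy ratio $1$, so $ER(f,\langle a,b\rangle)$ is a lower bound on the approximation ratio of $f$.

\section{Envy Ratio on a Fixed Interval}\label{fixed}

We begin with part (a).

\begin{lemma}\label{opt}
In both settings, $m$ minimizes the envy ratio.
\end{lemma}

\begin{proof}
Assume $r>0$, and let $p\ge q=C-r>0$ be the largest and smallest utilities at $m$. Move the facility a distance $t$. By \eqref{far} the smallest utility becomes $q-t$, while the largest is at least $p-t$. The new envy ratio is therefore infinite or at least $(p-t)/(q-t)\ge p/q$.
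\end{proof}

\subsection{Deterministic Mechanisms}

\begin{theorem}\label{detfixed}
On the fixed interval, every deterministic strategyproof mechanism has ratio at least $2$. The constant mechanism $L/2$ is group strategyproof and has ratio $2$.
\end{theorem}

\begin{proof}
Let $y=f(\langle0,L\rangle)$, and choose $z\in\{0,L\}$ with $|y-z|\ge L/2$. Form a 2-location instance $\x'$ by moving the agents at the other endpoint to $y$. They could obtain $y$ by reporting their old location, so $f(\x')=y$ by Remark~\ref{partial}. Hence
\begin{equation}\label{det}
ER(f,\x')=\frac{C}{C-|y-z|},
\end{equation}
which is at least $2$ because $C=L$. The constant mechanism ignores the reports and keeps every utility in $[L/2,L]$.
\end{proof}

\subsection{Randomized Mechanisms}

Rescaling changes neither incentives nor envy ratios, so we may take $L=3$. The next lemma contains all of part (c).

\begin{lemma}\label{linear}
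Let $B=2$ on the fixed interval and $B=1+2\beta$ on the relative interval. Every randomized strategyproof mechanism $f$ has ratio at least $1+1/B^2$.
\end{lemma}

\begin{proof}
Under $f(\langle1,2\rangle)$ the costs at $1$ and $2$ sum to at least $1$, so some $z\in\{1,2\}$ has cost at least $1/2$. Let the agents at $z$ report one unit farther out. This gives $\x'=\langle z-1,z+1\rangle$, which lies in $[0,3]$. For $Y\sim f(\x')$ and $T=|Y-z|$, Remark~\ref{partial} gives $\E T\ge1/2$.

On $\x'$ we have $C=B+1$. The two distances to $Y$ are $1+T$ and $|1-T|$, which differ by $2\min(T,1)$. The smaller utility is $B-T\ge0$. Therefore
\begin{equation}\label{key}
ER(Y,\x')=1+\frac{2\min(T,1)}{B-T}\ \ge\ 1+\frac{2T}{B^2},
\end{equation}
since $\min(T,1)\ge T/B$ and $B-T\le B$. Now take expectations.
\end{proof}

Setting $B=2$ gives the first half of (c), with a better constant.

\begin{theorem}
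On the fixed interval, every randomized strategyproof mechanism has ratio at least $5/4$.
\end{theorem}

\subsection{Discussion}\label{disc1}

We chose the line in \eqref{key} for brevity. The tangent at $T=1/2$ gives more.

\begin{theorem}
On the fixed interval, every randomized strategyproof mechanism has ratio at least $5/3$.
\end{theorem}

\begin{proof}
Keep $\x'$ and $T$ from Lemma~\ref{linear}, and put $Q=(8T-1)(2-T)$. Then $9T-Q=2(2T-1)^2\ge0$ and $9-Q=8T^2-17T+11>0$, so $\min(T,1)\ge Q/9$. The equality in \eqref{key} now gives $ER(Y,\x')\ge1+2(8T-1)/9$. Since $\E T\ge1/2$, the expectation is at least $5/3$.
\end{proof}

\section{Envy Ratio on a Relative Interval}\label{relative}

Fix $\beta>0$ and let $B=1+2\beta$. Then $C=(B+1)r$, and $y$ is feasible exactly when $|y-m|\le Br$. Lemma~\ref{opt} already identifies the optimum.

\subsection{Deterministic Mechanisms}

\begin{theorem}
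On the relative interval, every deterministic strategyproof mechanism has ratio at least $1+1/\beta$. The mechanisms $lm$ and $rm$ are group strategyproof and attain this ratio.
\end{theorem}

\begin{proof}
The derivation of \eqref{det} applies unchanged, starting from $\langle0,1\rangle$. Now $C=(1+\beta)|y-z|$ on $\x'$, so \eqref{det} equals $1+1/\beta$.

Under $lm$, all utilities lie in $[\beta L(\x),(1+\beta)L(\x)]$. Nobody gains if the facility moves left. It moves right only if a leftmost agent misreports, and her cost was already zero. The mechanism $rm$ is symmetric.
\end{proof}

\subsection{Randomized Mechanisms}

Lemma~\ref{linear} gives the following bound.

\begin{theorem}
On the relative interval, for every $\beta>0$, every randomized strategyproof mechanism has ratio at least $1+1/(1+2\beta)^2$.
\end{theorem}

This implies the second half of (c), because
\[
(2\beta-1)(1+2\beta)^2=(4\beta^2-1)(2\beta+1)<4\beta^2(2\beta+2)=8\beta^2(1+\beta).
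\]
For the upper bounds, we write the known mechanisms in terms of $m$ and $r$.

\begin{definition}
For $1\le k<B$, Mechanism $M_k$ chooses $m$ with probability $\frac{k}{k+1}$, and each of $m-kr$ and $m+kr$ with probability $\frac1{2(k+1)}$.
\end{definition}

This is the $\alpha$-LRM mechanism of \citet{Cai} with $\alpha=\frac1{2(k+1)}$. In particular $M_1$ is LRM, called 1/4-GLRM by \citet{Ding}.

\begin{lemma}\label{ratio}
$M_k$ has approximation ratio $1+\dfrac{2}{(k+1)(B-k)}$.
\end{lemma}

\begin{proof}
Assume $r>0$. From $m\pm kr$, the nearest and farthest agents are at distances $(k-1)r$ and $(k+1)r$, so the envy ratio there is $1+2/(B-k)$. These two points have total probability $1/(k+1)$, and the remaining point is optimal by Lemma~\ref{opt}. The upper bound follows from $ER(OPT,\x)\ge1$, and 2-location instances attain it.
\end{proof}

\begin{lemma}\label{sp}
Every $M_k$ is strategyproof, and $M_1$ is group strategyproof.
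\end{lemma}

\begin{proof}
The average distance from a point $z$ to $m\pm kr$ is at least $kr$, with equality when $z$ lies between these two points. So by \eqref{far}, for every profile $\x$,
\begin{equation}\label{cost}
cost(M_k(\x),z)\ \ge\ \frac{k|z-m|+kr}{k+1}=\frac{k}{k+1}\max_j|z-x_j|,
\end{equation}
with equality when $z$ is one of the $x_j$. Apply the equality to the true profile and the inequality to the reported one. It follows that \textit{an agent can gain only if every agent farthest from her misreports}.

If $r=0$, all truthful costs are zero and nobody can gain. If $r>0$, no agent is farthest from herself, so $M_k$ is strategyproof. Moreover, a coalition whose members all gain contains an agent at one extreme, and hence also one at the other. Under $M_1$ their truthful costs are both $r$, by \eqref{cost}. Under any outcome their costs sum to at least $2r$, so they cannot both gain.
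\end{proof}

Taking $k=1$ and $k=\beta$ gives (d) and completes the proof of the Main Theorem.

\begin{theorem}\label{upper}
On the relative interval, $M_1$ is group strategyproof with ratio $1+1/(2\beta)$. If $\beta\ge1$, then $M_\beta$ is strategyproof with ratio $1+2/(1+\beta)^2$.
\end{theorem}

\subsection{Discussion}\label{disc2}

Lemma~\ref{linear} uses a single large misreport. Averaging over many small ones shows that Theorem~\ref{upper} cannot be improved.

\begin{theorem}
On the relative interval, the best ratio of a randomized strategyproof mechanism is $1+1/(2\beta)$ for $0<\beta\le1$ and $1+2/(1+\beta)^2$ for $\beta\ge1$. The best ratio of a randomized group strategyproof mechanism is $1+1/(2\beta)$ for every $\beta>0$.
\end{theorem}

\begin{proof}
Only the lower bounds remain. Let $f$ be strategyproof with ratio $\rho<\infty$. Let $\tau\in[1,B]$ be such that $|Y-m|\le\tau r$ almost surely on every 2-location instance. We claim that
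\begin{equation}\label{claim}
\rho\ge1+\frac1K,\qquad\text{where }K=\max_{1\le v\le\tau}\frac{(1+v)(B-v)}2.
\end{equation}

For integers $j,\ell\ge1$, let $Y\sim f(\langle j,j+\ell\rangle)$ and $T=|Y-m|/r$. Let $a_{j,\ell}$ and $b_{j,\ell}$ be the costs at $j$ and $j+\ell$ on this instance. Then $a_{j,\ell}+b_{j,\ell}=\ell\,\E\max(T,1)$, so
\[
s_\ell:=\limsup_{J\to\infty}\frac1J\sum_{j=1}^J\frac{a_{j,\ell}+b_{j,\ell}}{\ell}\in[1,B].
\]
Let $\ell\ge3$. An outward misreport turns each of $\langle j+1,j+\ell\rangle$ and $\langle j,j+\ell-1\rangle$ into $\langle j,j+\ell\rangle$. By Remark~\ref{partial},
\begin{align*}
a_{j+1,\ell-1}+b_{j,\ell-1}
&\le\E\bigl[\,|Y-(j+1)|+|Y-(j+\ell-1)|\,\bigr]\\
&=\E\max(\ell T,\ell-2)\\
&\le(\ell-1)\E\max(T,1)-1+\E\bigl[(1+T)\mathbf{1}_{\{T>1-2/\ell\}}\bigr].
\end{align*}
The last step holds pointwise. For $T\le1-2/\ell$ both sides equal $\ell-2$, and otherwise it reads $\ell T\le(\ell-1)\max(T,1)+T$.

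By scaling, the equality in \eqref{key} holds on this instance too, so $\E[2\min(T,1)/(B-T)]\le\rho-1$. The last expectation above is thus at most $K_\ell(\rho-1)$, where
\[
K_\ell=\max_{1-2/\ell\le v\le\tau}\frac{(1+v)(B-v)}{2\min(v,1)}\longrightarrow K\qquad(\ell\to\infty).
\]
Average over $j=1,\dots,J$ with $\ell$ fixed. The costs are bounded in $j$, so replacing $a_{j+1,\ell-1}$ by $a_{j,\ell-1}$ changes the average by $O(1/J)$. Taking upper limits gives
\[
s_\ell-s_{\ell-1}\ge\frac{1-K_\ell(\rho-1)}{\ell-1}.
\]
If $K(\rho-1)<1$, the divergence of the harmonic series forces $s_\ell\to\infty$, contrary to $s_\ell\le B$. This proves \eqref{claim}.

We may always take $\tau=B$. The product $(1+v)(B-v)$ peaks at $v=\beta$, so $K=2\beta$ for $\beta\le1$ and $K=(1+\beta)^2/2$ for $\beta\ge1$.

If $f$ is group strategyproof, we may take $\tau=1$, and then $K=2\beta$. To see this, suppose that on a 2-location instance with locations $a<b$ the facility falls outside $[a,b]$ with positive probability. The costs $c_a,c_b$ are then positive and sum to more than $b-a$. Every agent strictly prefers the point $z=a+(b-a)c_a/(c_a+c_b)$. If all report $z$, it is the only feasible location, which contradicts group strategyproofness.
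\end{proof}

For $\beta=1$ the best ratio is therefore $3/2$. The upper bound $5/4$ quoted for this case in the discussion of \citet{Ding} is an arithmetic slip, as both of their formulas give $3/2$.

\section{Conclusion and Future Work}

The randomized parts of the Main Theorem rest on two inequalities: \eqref{key} for the lower bounds and \eqref{cost} for the incentives. With the additional argument of Section~\ref{disc2}, the best ratios on the relative interval are known for every $\beta>0$.

On the fixed interval, the best randomized strategyproof ratio lies between $5/3$ and the value $1+2/\sqrt5$ of \citet{Aziz}. We do not determine it, and leave this as an open problem.

\end{document}
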